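# A NEAR-LINEAR APPROXIMATION SCHEME FOR MULTICRITERION WALK PROBLEMS WITH NEGATIVE CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of the m arcs of a directed graph carries an integer cost in [−W, W] and a fixed number r of non-negative integer lengths. Circuits of negative cost are allowed, provided that each has some positive length. A deterministic algorithm is given which approximates all walks from an initial vertex whose lengths are at most a given bound D. Each such walk is matched by one with the same end, no greater cost, and every length within a factor 1 ± ε of its own. The algorithm takes m ε^(−3r) polylog(mWD/ε) operations and returns the walks in compressed form. Under these assumptions, Hansen's scheme for the MINSUM-MINSUM problem is thus extended, in near-linear time, to signed costs, to MAXSUM criteria and to two-sided constraints.

## 1. INTRODUCTION

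In many routing problems a longer walk is not always a worse one. A vehicle may collect revenue as it travels, a duty may have a minimum as well as a maximum duration, and the reduced costs met in column generation may form negative circuits. Hansen [9] listed three bicriterion problems whose criteria are both sums: MINSUM-MINSUM, MAXSUM-MINSUM and MAXSUM-MAXSUM. For the first, with non-negative data, he gave an approximation scheme requiring $O(m^2(n^2/\varepsilon)\log(n^2/\varepsilon))$ operations on a graph with $n$ vertices and $m$ arcs. He left algorithms for MAXSUM criteria to later research.

The first problem has since been much studied; see Warburton [16], Hassin [10] and, for several criteria, Tsaggouris and Zaroliagis [15]. For its constrained form, Lorenz and Raz [13] and Goel et al. [6] obtained $\tilde O(mn/\varepsilon)$ operations with one criterion exact. (The tilde hides logarithmic factors.) Faster schemes approximating both criteria are due to Bernstein [3] for undirected graphs and to Ashvinkumar, Bernstein and Karczmarz [2] for directed ones. Recently Ashvinkumar [1] reached $\tilde O(m/\varepsilon^9)$ operations, and stated the bound $\tilde O(m/\varepsilon^{4k+1})$ for $k$ criteria, all of them approximated. His method depends on the fact that extending a walk never improves it. This fails when a cost is negative or a length is bounded from below.

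When negative circuits are present, even the case of unit lengths is of interest. The Bellman–Ford recursion finds cheapest walks of at most $h$ arcs in $O(mh)$ operations. Kociumaka and Polak [11] gave a matching conditional lower bound when the limit $h$ must be respected exactly. We know of no earlier near-linear algorithm allowing negative circuits, even when that limit is relaxed to $(1+\varepsilon)h$.

This paper gives a near-linear scheme for one signed cost and a fixed number $r$ of non-negative lengths. Nothing is lost on the cost, and the lengths are approximated from both sides, so that each may be minimised, maximised or confined to an interval. The data must be integers, walks may repeat vertices, their lengths are limited by a bound $D$, and no negative circuit may have all its lengths zero. With $k=r+1$ criteria the exponent of $1/\varepsilon$ is $3k-3$, against $4k+1$ in [1], although there are more logarithmic factors. Unlike Hansen's bound, ours depends on the magnitude of the data, polylogarithmically.

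The problem is defined in section 2. A known method of covering a graph is recalled, with proof, in section 3. Section 4 contains the main step: an algorithm which is exact in a signed cost but may exceed a limit on duration by a polylogarithmic factor. The approximation scheme is derived from it in section 5 (theorem 3). Section 6 concludes.

## 2. MULTICRITERION WALK PROBLEMS

Let $G=(X,U)$ be a directed graph with $n$ vertices and $m\ge1$ arcs, in which every vertex can be reached from an *initial vertex* $s$. A *walk* may repeat vertices and arcs, and may be empty; it is what [9] calls a path. A *circuit* is a closed walk. Any function on the arcs is extended to walks by summation.

Fix $r\ge1$. Each arc $e$ has an integer *cost* $c_e\in[-W,W]$, where $W\ge 1$, and non-negative integer *lengths* $d^1_e,\dots,d^r_e$. We assume:

**(H)** *No circuit has negative cost and all its lengths equal to zero.*

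Without (H), the cost could be unbounded below on walks of given lengths.

Let $D\ge1$ be an integer and $0<\varepsilon\le1$. A set $S_v$ of walks from $s$ to $v$ is **ε-complete up to D** if the following holds. For every walk $P$ from $s$ to $v$ with all $d^i(P)\le D$, some $Q\in S_v$ satisfies

$$c(Q)\le c(P),\qquad |d^i(Q)-d^i(P)|\le\varepsilon\, d^i(P)\quad(i=1,\dots,r).\tag{1}$$

The problem is to find such a set for every vertex $v$.

*Example.* Let $G$ consist of $s$ and one loop of length 1 and cost −1. When both criteria are minimised, every number of turns gives an efficient walk. So a bound $D$ is needed, and the walks cannot be written out arc by arc in time polylogarithmic in $D$.

Walks are therefore stored in *compressed form*. A record is an empty walk, an arc, or the concatenation of two earlier non-empty records. It holds the ends, the cost and the lengths of its walk. A concatenation takes $O(1)$ operations, and a stored walk can be listed in time proportional to its number of arcs. All numbers used will have $O(\log(2mWD/\varepsilon))$ bits. Constants may depend on $r$.

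Apart from Dijkstra's algorithm, one result is used without proof. It is the deterministic counterpart of a theorem of Bernstein, Nanongkai and Wulff-Nilsen [4].

**Theorem A** (Haeupler, Jiang and Saranurak [8]). *For a directed graph with $n$ vertices, $m$ arcs and integer weights in $[-K,K]$, a deterministic algorithm either computes all distances from a given source or finds a negative circuit, in $\tilde O(m+n)\log(nK)$ operations.*

Add a source joined to every vertex and change signs. Then, given numbers $b_e$, theorem A yields either an elementary circuit with $b>0$, or a *potential* $\pi$ with $\pi(v)\ge\pi(u)+b_e$ on every arc $e=(u,v)$.

## 3. COVERS BY SETS OF SMALL DIAMETER

The construction of this section is a weak form of the path covers of [8]; see also Li [12]. It is included to make precise the form that we need.

Let the arcs carry numbers $\lambda_e\ge0$, and let $\Delta>0$. A walk $P$ is *short* if $\lambda(P)\le\Delta$. A list of vertex sets $V_1,V_2,\dots$ *covers* $A\subseteq X$ if, for every short walk $v_0,\dots,v_k$ of the induced subgraph $G[A]$, there are indices $i_0\le\dots\le i_k$ with $v_j\in V_{i_j}$ for all $j$.

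Let $\operatorname{vol}(A)=\sum_{v\in A}(1+\deg_G v)$, $M=n+2m$ and $\eta=1/(2+\lceil\log_2M\rceil)$. An *outward search* from $o\in A$ runs Dijkstra's algorithm in $G[A]$. It stops at the least $j\ge0$ for which the *inner ball* $O$, of radius $j\Delta$, and the *outer ball* $O^+$, of radius $(j+1)\Delta$, satisfy

$$\operatorname{vol}(O^+)\le(1+\eta)\operatorname{vol}(O).$$

Since $(1+\eta)^j\le M$, we have $j=O(\log^2M)$. The search takes $O(\operatorname{vol}(O^+)\log M)$ operations. An *inward search* does the same with the arcs reversed, and gives balls $I\subseteq I^+$.

**ALGORITHM 1: COVER($A_0$).**

a) *Initialisation.* Set $A=A_0$. Let Front and Back be empty lists.

b) *Searches.* If $A$ is empty, return Front followed by Back. Otherwise choose $o\in A$ and run the two searches from $o$, alternating their operations. As soon as one has ended with an outer ball of volume at most $\frac34\operatorname{vol}(A_0)$, go to c). If both end with larger outer balls, go to d).

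c) *Removal of a small ball.* If that search is outward, put COVER($O^+$) at the beginning of Back and remove $O$ from $A$. If it is inward, put COVER($I^+$) at the end of Front and remove $I$ from $A$. Return to b).

d) *Two large balls.* Return, in this order: Front, COVER($A\setminus O$), the single set $O^+\cap I^+$, COVER($O^+\setminus I$), Back. Call $o$ the *centre* of $O^+\cap I^+$, and store the walks to and from $o$ found by the searches.

**Theorem 1.** *In $O(M\log^2M)$ operations, COVER($X$) yields a list $V_1,V_2,\dots$ which covers $X$ and has total volume $O(M)$. For $u,v$ in the same set $V_i$, one concatenation gives a walk of $G$ from $u$ to $v$ with $\lambda\le\rho$, where $\rho=O(\Delta\log^2M)$.*

*Proof.* Cut a short walk of $G[A]$ just before its first vertex in $O$. The first part lies in $A\setminus O$ and the second in $O^+$; either may be empty. Similarly, cutting it just after its last vertex in $I$ gives a first part in $I^+$ and a second in $A\setminus I$. This justifies step c). Making the first cut, and then the second cut on the second part, gives three parts lying in $A\setminus O$, $O^+\cap I^+$ and $O^+\setminus I$. This justifies step d). The covering property follows by induction. The walk from $u$ to $v$ is taken through the centre.

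In step d) both inner balls have volume greater than $\frac12\operatorname{vol}(A_0)$. Hence every recursive call has volume at most $\frac34\operatorname{vol}(A_0)$, and the depth of the recursion is $O(\log M)$.

In step c) the new call has at most $1+\eta$ times the volume removed from $A$. In step d) the three sets have total volume at most

$$\operatorname{vol}(A)+\operatorname{vol}(O^+\setminus O)+\operatorname{vol}(I^+\setminus I)\le(1+2\eta)\operatorname{vol}(A).$$

So the total volume of pending calls and finished sets grows by a factor at most $1+2\eta$ per level, and remains $O(M)$. Because the searches alternate, their cost can be charged to the ball removed in c), or to $A$ in d). Each level therefore takes $O(M\log M)$ operations. ∎

## 4. AN ALGORITHM WITH A RELAXED HORIZON

In this section each arc has an integer *weight* $w_e$ and an integer *duration* $\tau_e\ge0$, and no circuit of zero duration has negative weight. Each vertex has an *initial value* $y(v)\in\mathbb Z\cup\{+\infty\}$. Let $K\ge1$ bound the absolute values of the weights and of the finite initial values. Let $h\ge1$ be an integer, the *horizon*.

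A walk $R$ with origin $u$ has *value* $\operatorname{val}(R)=y(u)+w(R)$. Let $\operatorname{opt}(v)$ be the least value of a walk ending at $v$ with duration at most $h$. We seek walks of value at most $\operatorname{opt}(v)$ whose duration exceeds $h$ by at most a polylogarithmic factor.

Delete the arcs with $\tau_e>h$. Delete also the vertices with $\operatorname{opt}(v)=+\infty$, which Dijkstra's algorithm identifies. No finite value of opt is changed.

As in the scaling methods of [7] and [4], a parameter is halved at each phase. Here it is a *price* $\mu$ per unit of duration. The algorithm maintains labels $f(v)$, walks $R_v$ ending at $v$, and a set $F$ of *finished* vertices, such that:

- (i) $\operatorname{val}(R_v)\le f(v)\le y(v)$ for all $v$;
- (ii) $f(v)\le\operatorname{opt}(v)$ for $v\in F$;
- (iii) $f(v)\le f(u)+w_e+\mu\tau_e$ for every arc $e=(u,v)$ with $v\notin F$.

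These conditions imply

$$f(v)\le\operatorname{opt}(v)+\mu h\quad\text{for all }v.\tag{2}$$

Indeed, take a walk defining $\operatorname{opt}(v)$. Let $u$ be its last vertex in $F$, or its origin if there is none. By (i) or (ii), $f(u)$ is at most the value of the part up to $u$. Summing (iii) over the rest gives (2).

Thus a vertex is finished as soon as its label has been lowered by $H=\mu h$. We shall show that every circuit which prevents the price from being halved contains a vertex that can be finished in this way, and that enough such vertices can be found at once.

During a phase, ignore the arcs entering $F$. On the others put

$$\ell_e=w_e+\mu\tau_e+f(u)-f(v)\ge0,\qquad b^\theta_e=\theta\mu\tau_e-\ell_e\quad\left(\theta\in\{\tfrac12,\tfrac34\}\right).$$

The *gain* of a walk $P$ from $u$ to $v$ is

$$\operatorname{gain}(P)=\mu\tau(P)-\ell(P)=f(v)-f(u)-w(P).\tag{3}$$

For both values of $\theta$,

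$$\operatorname{gain}(P)\ge b^\theta(P)+\mu\tau(P)/4.\tag{4}$$

The first lemma is the classical argument on cyclic partial sums.

**Lemma 1.** *Let $C$ be an elementary circuit with $b^\theta(C)>0$, and let $t>0$. Some walk $P$ running around $C$ has $b^\theta(P)\ge0$ and $t\le\tau(P)\le t+h$. It can be built in $O(|C|+\log(t+h))$ operations.*

*Proof.* Repeat $C$ indefinitely in both directions, and let $\beta_j$, $j\in\mathbb Z$, be the partial sums of $b^\theta$. Then $\beta_{j+|C|}>\beta_j$. Choose $j\in\{1,\dots,|C|\}$ with $\beta_j$ greatest. We have $\beta_j\ge\beta_i$ for all $i\le j$, so every walk along $C$ ending at position $j$ has $b^\theta\ge0$.

Since $\ell\ge0$ and $b^\theta(C)>0$, we have $\tau(C)\ge1$. Extend the walk backwards until its duration first reaches $t$. Its complete turns are built by repeated doubling. ∎

The second lemma uses labels with a ceiling, together with a potential, as is done in routing with a battery of limited capacity [5].

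**Lemma 2.** *Let $G'$ be a graph of size $O(M)$ whose arcs are copies of arcs of the current phase, with the same $\ell$ and $\tau$. Suppose that $G'$ has no circuit with $b^\theta>0$, and let $Z$ be a set of its vertices. With one use of theorem A and $O(M\log M)$ further operations, one obtains labels $g(v)\in[0,H]$ and walks $P_v$ ending at $v$ such that:*

1. *$g=H$ on $Z$, and $g(v)\ge\min(H,\,g(u)+b^\theta_e)$ on every arc $e=(u,v)$;*
2. *$\tau(P_v)\le5h$;*
3. *either $\operatorname{gain}(P_v)\ge g(v)$, or $P_v$ starts in $Z$ and $\operatorname{gain}(P_v)\ge g(v)-H$.*

*Proof.* Compute a potential $\pi$ for $b^\theta$. Start with $g=H$ on $Z$ and $g=0$ elsewhere. Repeatedly select the unselected vertex $u$ of least key $\pi(u)-g(u)$. Along each arc $e=(u,v)$ with $v$ unselected, offer the label $\min(H,g(u)+b^\theta_e)$. If it exceeds $g(v)$, accept it and record $e$ as the predecessor arc of $v$.

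On every arc,

$$\pi(v)-\min(H,g(u)+b^\theta_e)\ge\pi(u)-g(u).$$

So keys are selected in non-decreasing order, and an offer to a vertex already selected would not have raised its label. This proves property 1.

The predecessor arcs form a forest, on whose arcs $g(v)\le g(u)+b^\theta_e$. Each root has label 0 or belongs to $Z$. To obtain $P_v$, follow the forest backwards from $v$ until the duration reaches $4h$ or a root is met. Property 2 is clear. If $u$ is the origin of $P_v$, then (4) gives

$$\operatorname{gain}(P_v)\ge g(v)-g(u)+\mu\tau(P_v)/4.$$

When $\tau(P_v)\ge4h$, the right side is at least $g(v)$. Otherwise $u$ is a root, and property 3 again follows.

Finally, store for each vertex the forest walks of $1,2,4,\dots$ arcs ending there. Each $P_v$ is then built with $O(\log M)$ concatenations. ∎

**ALGORITHM 2: RELAXED HORIZON.**

a) *Initialisation.* Let $\mu$ be the least power of two greater than $2nK$, and set $F=\emptyset$. By theorem A compute $f(v)$, the minimum of $\operatorname{val}(R)+\mu\tau(R)$ over walks $R$ ending at $v$. Let $R_v$ be an elementary walk attaining it, taken from a shortest path forest.

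b) *Test for ending and cover.* If $\mu h<1$, return the walks $R_v$. Otherwise define $H$, $\ell$ and $b^\theta$ as above, and set $Z=\emptyset$. Apply algorithm 1 with $\lambda=\ell+\mu\tau$ and $\Delta=8H$.

c) *Sets containing a profitable circuit.* For each $V_i$, test by theorem A whether $G[V_i]$ has a circuit with $b^{3/4}>0$. If it has, add all of $V_i$ to $Z$ and strike $V_i$ from the list.

d) *Remaining sets.* Form a graph $G'$ on the pairs $(v,i)$, where $V_i$ remains in the list and $v\in V_i$. For each pair $(u,i)$ and each arc $(u,v)$, put a copy of that arc from $(u,i)$ to $(v,i')$, where $i'$ is the least remaining index $\ge i$ with $v\in V_{i'}$, if there is one. Apply lemma 2 to $G'$, with $\theta=\frac34$ and the empty set. Add to $Z$ every vertex having a copy labelled $H$.

e) *New labels.* Apply lemma 2, with $\theta=\frac12$ and the set $Z$, to $G$ without the arcs entering $F\cup Z$. Whenever $\operatorname{gain}(P_v)<g(v)$, prefix to $P_v$ the witness of its origin, defined in the proof below. Then, simultaneously for all $v$, set
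$$R_v:=R_uP_v,\qquad f(v):=f(v)-g(v),$$
where $u$ is the origin of $P_v$. Add to $F$ the vertices with $g(v)=H$, halve $\mu$, and return to b).

**Theorem 2.** *Suppose that no circuit of zero duration has negative weight. For each $v$ with $\operatorname{opt}(v)<+\infty$, algorithm 2 yields a compressed walk ending at $v$, of value at most $\operatorname{opt}(v)$ and of duration $O(h\log^2M\,\log(2nKh))$. It requires $M\log^{O(1)}(MKh)$ operations.*

*Proof.* **Initialisation.** An elementary circuit has either zero duration and $w\ge0$, or $w+\mu\tau\ge\mu-nK>0$. So $f$ is well defined, and (i)–(iii) hold. An elementary walk of finite value has value in $[-nK,nK]$, and one such walk reaches $v$ with duration at most $h$. As $\mu>2nK$, it follows that $\tau(R_v)\le h$.

**Witnesses.** We claim that every $v\in Z$ has a *witness*: a walk ending at $v$, of gain at least $H$ and of duration $O(h\log^2M)$. For a vertex added in step d), take the image in $G$ of the walk given by lemma 2.

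For a set $V_i$ struck out in step c), apply lemma 1 to its circuit with $t=4(H+\rho)/\mu$. By (4), the resulting walk has gain at least $H+\rho$. Continue it to each $v\in V_i$ by the walk of theorem 1, whose gain is at least $-\rho$ and whose duration is at most $\rho/\mu$. Since $\rho/\mu=O(h\log^2M)$, this is a witness.

**Lemma 2 applies in step d).** Indices never decrease along the arcs of $G'$. So each circuit of $G'$ is a copy of a circuit within one remaining set, and has $b^{3/4}\le0$.

**Lemma 2 applies in step e).** We must show that $Z$ meets every elementary circuit $C$ with $b^{1/2}(C)>0$. Lemma 1 gives a walk $P$ around $C$ with $4h\le\tau(P)\le5h$ and $\ell(P)\le\mu\tau(P)/2$. Therefore

$$\lambda(P)\le\tfrac32\mu\tau(P)\le8H,\qquad b^{3/4}(P)\ge\mu\tau(P)/4\ge H.$$

If $P$ meets a set struck out in step c), we are done. Otherwise theorem 1 assigns to its vertices non-decreasing indices $i_0,i_1,\dots$ of remaining sets. Start in $G'$ at the copy with index $i_0$ and follow the arcs of $P$. By induction the index after $j$ arcs is at most $i_j$, so the next arc always has a copy.

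If no vertex of this walk of $G'$ had label $H$, property 1 would make its last label at least $b^{3/4}(P)\ge H$, a contradiction. Hence $C$ meets $Z$.

**The conditions are preserved.** After the prefixing in step e), $\operatorname{gain}(P_v)\ge g(v)$ for every $v$. In terms of the old labels, (i) and (3) give

$$\operatorname{val}(R_uP_v)\le f(u)+w(P_v)\le f(v)-g(v).$$

Labels never increase, so (i) is preserved. Condition (ii) follows from (2). If $e=(u,v)$ enters a vertex which remains unfinished, then $g(v)<H$, so $v\notin Z$ and $g(v)\ge g(u)+\mu\tau_e/2-\ell_e$. This is (iii) for the labels $f-g$ and the price $\mu/2$.

**Conclusion.** At the end, (2) gives $\operatorname{val}(R_v)<\operatorname{opt}(v)+1$, and values are integers. There are $O(\log(2nKh))$ phases, and each adds $O(h\log^2M)$ to the greatest duration of an $R_v$.

By theorem 1, the graphs treated in a phase have total size $O(M)$, and $G'$ is built by binary search on the indices. All labels, and all weights passed to theorem A, are bounded by a polynomial in $MKh$. They become integers when multiplied by a common power of two of size $O(h)$. The number of arcs of each stored walk is also bounded by a polynomial in $MKh$. The bound on the number of operations follows. ∎

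## 5. A FULLY POLYNOMIAL APPROXIMATION SCHEME

We return to the problem of section 2. The walk to be approximated is cut into small pieces, and algorithm 2 is used to replace each of them. A replacement may have the wrong lengths, but it is still small. The accumulated error is controlled by putting a price on each length: positive when that length is in excess, and negative when it falls short. Negative prices may create negative circuits even if all costs are positive, so the full strength of theorem 2 is needed.

The prices come from a hyperbolic cosine, a device known from balancing games [14]. A grid of about $\varepsilon^{-2}$ steps per length also occurs in [1], where it counts the ticks of random clocks.

We may assume that $1/\varepsilon$ is an integer. Let $L=\max(L_0,\lceil\log_2(mWD/\varepsilon)\rceil)$, where $L_0$ is a sufficiently large integer depending only on $r$. Put

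$$A=L^4,\qquad T=\frac{32rA^2}{\varepsilon},\qquad N=\frac{8TL}{\varepsilon},\qquad\gamma=\frac{4A^2}{T^2},\qquad S=rT+2rA(rN+1)+1.$$

Since $S=O(L^{13}\varepsilon^{-2})$ and $n\le2m$, the choice of $L_0$ ensures

$$\ln(10\,rSnWD)\le2L.\tag{5}$$

A *cell* is a vector $x\in\{0,\dots,N\}^r$, and $|x|$ is the sum of its coordinates. An *offset* is a vector $z\in\mathbb Z^r$ with all $|z_i|\le\varepsilon N$. For real $t$ let

$$\varphi_x(t)=T\exp(-2\gamma|x|)\cosh(t/T).$$

**ALGORITHM 3: APPROXIMATE COMPLETE SETS.**

Perform the following steps for every vector $(B_1,\dots,B_r)$ of powers of two with $1\le B_i<2D$.

a) *Scaling and initialisation.* Ignore the arcs with some $d^i_e>B_i$. On the others put $a^i_e=Nd^i_e/B_i$, without rounding, and $\tau_e=\sum_ia^i_e$. Create an empty *pool* of walks for each pair $(x,z)$ of a cell and an offset. Put the empty walk at $s$ in pool $(0,0)$. Treat the pairs in order of increasing $|x|$, applying steps b) to d) to each.

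b) *Prices.* Choose integers $p_i$ with $|p_i-\varphi_x'(z_i)|\le1$, and put
$$w_e=Sc_e+\sum_ip_ia^i_e.$$
Let $y(v)$ be the least weight of a walk of pool $(x,z)$ ending at $v$, or $+\infty$ if there is none.

c) *Extension within the cell.* Apply algorithm 2 with horizon $r$, after multiplying weights, initial values, durations and horizon by $\max_iB_i$ to make them integers. Prefix to each walk returned the pool walk defining $y$ at its origin. Record every resulting walk $R$ in $S_v$, where $v$ is its end.

d) *Passage to later cells.* Consider each such $R$, each arc $e$ leaving its end, and each cell $x'\ne x$ with $x'-x-\lfloor a_e\rfloor\in\{0,1\}^r$. Put $z'=\lfloor a(Re)\rfloor-x'$. If $z'$ is an offset and $c(Re)\le2rnWD$, insert $Re$ in pool $(x',z')$.

**Theorem 3.** *Let $r$ be fixed. Let the costs be integers in $[-W,W]$, let the $r$ lengths be non-negative integers, and assume (H). Then sets $S_v$ of compressed walks, ε-complete up to $D$, can be computed deterministically for all vertices $v$ in*

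$$m\,\varepsilon^{-3r}\,\log^{O(1)}(2mWD/\varepsilon)$$

*operations. Each set can be taken to have $O((\varepsilon^{-1}\log 2D)^r)$ elements.*

*Proof.* **Sizes of the numbers.** By (H), deleting from a walk a circuit whose lengths are all zero does not increase its cost. If the lengths of the walk sum to at most $\Lambda$, then at most $n(\Lambda+1)$ arcs remain when no such circuit is left. In particular, since $B_i<2D$,

$$a^i(R)\le3N\text{ for all }i\quad\Longrightarrow\quad c(R)\ge-7rnWD.\tag{6}$$

Every walk $Q$ in pool $(x,z)$ has $\lfloor a(Q)\rfloor=x+z$. Its cost therefore lies between $-7rnWD$ and $2rnWD$. Also $|p_i|\le1+\exp(\varepsilon N/T)=1+\exp(8L)$. So the data passed to algorithm 2 have $O(L)$ bits. A circuit of zero duration has weight $Sc\ge0$, and theorem 2 applies.

In the units of step a), the walks returned by algorithm 2 have duration $O(L^3)$, which is at most $A-1$ by the choice of $L_0$. Hence every walk $R$ recorded at $(x,z)$ satisfies

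$$x_i+z_i\le a^i(R)<x_i+z_i+A\le3N.\tag{7}$$

**An inequality for the prices.** Let $t,t'\in[z_i-A,z_i+A]$, and write $\varphi=\varphi_x$. We have $|\varphi'|\le\varphi/T$ and $\varphi''=\varphi/T^2$. Throughout that interval, therefore,

$$\varphi\le\exp(2A/T)\,\varphi(t')\le2\varphi(t'),\qquad|\varphi'-p_i|\le1+2A\varphi(t')/T^2.$$

Integrating from $t$ to $t'$ gives

$$(1-\gamma)\varphi_x(t')-p_it'\le\varphi_x(t)-p_it+2A.\tag{8}$$

**Cutting the walk.** Let $P$ go from $s$ to $v$ with all lengths at most $D$. We may suppose that it contains no circuit whose lengths are all zero. Then each of its prefixes costs at most $2rnWD$. Consider the run in which $B_i$ is the least power of two with $B_i\ge\max(1,d^i(P))$.

Each prefix $P'$ of $P$ has a cell $\lfloor a(P')\rfloor$. Write

$$P=P_0e_1P_1\cdots e_JP_J,$$

where the $e_j$ are the arcs at which this cell changes. Then $J\le rN$, and $\tau(P_j)<r$ for every $j$. Let $P'_j$ be the prefix preceding $P_j$, let $P''_j=P'_jP_j$, and let $x^j$ be their common cell.

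**The induction.** We show that, for each $j\le J$, some pool with cell $x^j$ receives a walk $Q_j$ which has the same end as $P'_j$ and satisfies

$$S\,[c(Q_j)-c(P'_j)]+\sum_i\varphi_{x^j}(t_i)\le rT+2rAj,\qquad\text{where }t=a(Q_j)-a(P'_j).\tag{9}$$

For $j=0$ take the empty walk. Suppose that (9) holds for $j$, and let $(x,z)$ be the pool of $Q_j$, so that $x=x^j$. Since $\tau(P_j)\le r$, theorem 2 shows that step c) records a walk $R$ with the same end as $P''_j$ and with $w(R)\le w(Q_j)+w(P_j)$. With $t'=a(R)-a(P''_j)$, this reads

$$S\,[c(R)-c(P''_j)]+\sum_ip_it'_i\le S\,[c(Q_j)-c(P'_j)]+\sum_ip_it_i.\tag{10}$$

We have $|t_i-z_i|<1$, and $|t'_i-z_i|\le A$ by (7). Add (8), for each $i$, to (10), and use (9):

$$S\,[c(R)-c(P''_j)]+(1-\gamma)\sum_i\varphi_x(t'_i)\le rT+2rA(j+1)<S.\tag{11}$$

As $\varphi_x>0$ and costs are integers, (11) gives

$$c(R)\le c(P''_j).\tag{12}$$

On the other hand, $c(R)-c(P''_j)\ge-9rnWD$ by (6) and (7). Since $\gamma\le\frac12$, $T\ge4$ and $|x|\le rN$, inequality (11) also gives

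$$\exp\!\big(|t'_i|/T-2\gamma rN\big)\le(1-\gamma)\varphi_x(t'_i)\le10\,rSnWD.$$

By (5) and the choice of the parameters,

$$|t'_i|\le2TL+2\gamma rNT=\frac{\varepsilon N}4+\frac{\varepsilon N}4=\frac{\varepsilon N}2.\tag{13}$$

If $j<J$, put $Q_{j+1}=Re_{j+1}$. Its cost and lengths differ from those of $P'_{j+1}$ exactly as those of $R$ differ from those of $P''_j$. The cell $x^{j+1}$ is among those tried in step d). The corresponding $z'$ has $|z'_i|<\varepsilon N/2+1\le\varepsilon N$ by (13), and the test on cost is passed by (12). So $Q_{j+1}$ is inserted, in a pool not yet treated.

Finally, $|x^{j+1}|\ge|x|+1$, whence

$$\varphi_{x^{j+1}}\le\exp(-2\gamma)\,\varphi_x\le(1-\gamma)\varphi_x.$$

Thus (11) implies (9) for $j+1$.

**The guarantee.** For $j=J$ the recorded walk $R$ belongs to $S_v$. By (12) and (13) it satisfies $c(R)\le c(P)$ and $|d^i(R)-d^i(P)|\le\varepsilon B_i/2$. If $d^i(P)\ge1$, then $B_i<2d^i(P)$. If $d^i(P)=0$, then $B_i=1$, and $d^i(R)=0$ by integrality. This proves (1).

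**Number of operations.** There are $O(\log^r2D)$ runs. Each has $(N+1)^r(2\varepsilon N+1)^r=\varepsilon^{-3r}L^{O(1)}$ pools. A pool requires $r$ prices, each computable in $L^{O(1)}$ operations, one use of algorithm 2, and at most $2^rm$ insertions. The stated bound follows.

**Size of the sets.** Run the algorithm with $\varepsilon/3$. Group the walks of $S_v$ according to the number of binary digits, and the first $\lceil\log_2(3/\varepsilon)\rceil+1$ digits, of each of their lengths. Keep a cheapest walk of each group. This changes a length by a relative amount at most $\varepsilon/3$, so (1) still holds. By (7) all lengths are at most $6D$, and there are $O((\varepsilon^{-1}\log2D)^r)$ groups. ∎

We now state the consequences for the three problems of [9] whose criteria are both sums.

**Corollary 1.** *Let each arc have a length $d_e$ and a cost $c_e$, both integers in $[0,W]$. For each row of table 1, $m\varepsilon^{-3}\log^{O(1)}(2mWD/\varepsilon)$ operations suffice to compute sets $S_v$ of compressed walks with the following property. Every walk $P$ from $s$ to $v$ of the kind indicated is matched by some $Q\in S_v$ as shown.*

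| Problem | Walks $P$ matched | Length of $Q$ | Cost of $Q$ | Further assumption |
|---|---|---|---|---|
| MINSUM-MINSUM | all (take $D=nW$) | $\le(1+\varepsilon)d(P)$ | $\le c(P)$ | none |
| MAXSUM-MINSUM | $d(P)\le D$ | $\ge(1-\varepsilon)d(P)$ | $\le c(P)$ | none |
| MAXSUM-MAXSUM | $d(P)\le D$ | $\ge(1-\varepsilon)d(P)$ | $\ge c(P)$ | no circuit with $d=0$, $c>0$ |

Table 1. Approximation of the three problems with two sums.

*Proof.* Apply theorem 3 with $r=1$, using the cost $-c$ in the last row. In the first row, every walk is dominated by or equivalent to an elementary one, whose length is at most $nW$. ∎

If $G$ is circuit-free, all walks are elementary and $D=nW$ covers them in every row.

**Corollary 2.** *Under the assumptions of theorem 3, let intervals $[l_i,u_i]\subseteq[0,D]$ be given. Suppose that some walk from $s$ to $v$ has its lengths in these intervals. Then $S_v$ contains a walk with lengths in $[(1-\varepsilon)l_i,(1+\varepsilon)u_i]$ which costs no more than any such walk.*

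*In particular, for arbitrary integer costs in $[-W,W]$ and any $h\ge1$, the following takes $m\varepsilon^{-3}\log^{O(1)}(2mWh/\varepsilon)$ operations: find, for every vertex reachable from $s$ within $h$ arcs, a compressed walk of at most $(1+\varepsilon)h$ arcs costing no more than the cheapest walk of at most $h$ arcs.*

*Proof.* Apply (1) to a cheapest feasible walk, which exists by (H). For the second statement take $r=1$, $d\equiv1$ and $D=h$; assumption (H) then holds automatically. ∎

## 6. CONCLUSIONS

For integer data satisfying (H), a fixed number of criteria and walks of bounded lengths, near-linear approximation does not require that extending a walk make it worse. One criterion may have either sign and be kept exact, while the others are approximated from both sides. Negative circuits are dealt with by showing that each circuit which obstructs a scaling phase finishes one of its own vertices.

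Several questions remain. The exponent $3r$ of $1/\varepsilon$ exceeds the exponent $r$ in the size of the output, and no attempt was made to reduce the logarithmic factors. For the MINSUM-MINSUM problem with very small $\varepsilon$, the schemes of order $mn/\varepsilon$ thus remain faster. We have not removed the dependence on $\log W$ and $\log D$. Finally, the variants restricted to elementary walks are not covered when negative circuits, or circuits together with MAXSUM criteria, are present.

## REFERENCES

[1] Ashvinkumar, V., "A Deterministic Near-Linear Time Approximation Algorithm for Restricted Shortest Paths in Directed Graphs", arXiv:2610.18337, 2026.

[2] Ashvinkumar, V., Bernstein, A. and A. Karczmarz, "Faster Approximation Algorithms for Restricted Shortest Paths in Directed Graphs", *Proc. SODA*, 5263-5277, 2025.

[3] Bernstein, A., "Near Linear Time (1+ε)-Approximation for Restricted Shortest Paths in Undirected Graphs", *Proc. SODA*, 189-201, 2012.

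[4] Bernstein, A., Nanongkai, D. and C. Wulff-Nilsen, "Negative-Weight Single-Source Shortest Paths in Near-Linear Time", *Proc. FOCS*, 600-611, 2022.

[5] Eisner, J., Funke, S. and S. Storandt, "Optimal Route Planning for Electric Vehicles in Large Networks", *Proc. AAAI*, 2011.

[6] Goel, A., Ramakrishnan, K.G., Kataria, D. and D. Logothetis, "Efficient Computation of Delay-Sensitive Routes from One Source to All Destinations", *Proc. IEEE INFOCOM*, 2001.

[7] Goldberg, A.V., "Scaling Algorithms for the Shortest Paths Problem", *SIAM Journal on Computing*, 24, 494-504, 1995.

[8] Haeupler, B., Jiang, Y. and T. Saranurak, "Deterministic Negative-Weight Shortest Paths in Nearly Linear Time via Path Covers", arXiv:2511.08551, 2025.

[9] Hansen, P., "Bicriterion Path Problems", in *Multiple Criteria Decision Making Theory and Application*, Lecture Notes in Economics and Mathematical Systems 177, Springer, 109-127, 1980.

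[10] Hassin, R., "Approximation Schemes for the Restricted Shortest Path Problem", *Mathematics of Operations Research*, 17, 36-42, 1992.

[11] Kociumaka, T. and A. Polak, "Bellman-Ford Is Optimal for Shortest Hop-Bounded Paths", *Proc. ESA*, 2023.

[12] Li, J., "Deterministic Padded Decompositions and Negative-Weight Shortest Paths", arXiv preprint, 2025.

[13] Lorenz, D.H. and D. Raz, "A Simple Efficient Approximation Scheme for the Restricted Shortest Path Problem", *Operations Research Letters*, 28, 213-219, 2001.

[14] Spencer, J., "Balancing Games", *Journal of Combinatorial Theory, Series B*, 23, 68-74, 1977.

[15] Tsaggouris, G. and C. Zaroliagis, "Multiobjective Optimization: Improved FPTAS for Shortest Paths and Non-Linear Objectives with Applications", *Theory of Computing Systems*, 45, 162-186, 2009.

[16] Warburton, A., "Approximation of Pareto Optima in Multiple-Objective, Shortest-Path Problems", *Operations Research*, 35, 70-79, 1987.
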